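\documentclass[12pt,reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\cF}{\mathcal F}
\newcommand{\cJ}{\mathcal J}
\newcommand{\cN}{\mathcal N}
\newcommand{\cP}{\mathcal P}
\newcommand{\bx}{\mathbf x}
\newcommand{\one}{\mathbf 1}
\newcommand{\Sch}{\mathrm{Sch}}
\newcommand{\Sine}{\mathrm{Sine}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}

\begin{document}

\title[Classification of scaling limits for 1d random Schr\"odinger operators]{Classification of bulk scaling limits for 1d random Schr\"odinger operators with small, slowly varying variance}
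\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $H_n$ be the random Schr\"odinger operator
$$(H_n\psi)_k=\psi_{k-1}+\psi_{k+1}+\sigma_{k,n}\omega_k\psi_k,\qquad \psi_0=\psi_{n+1}=0,$$
where the $\omega_k$ are independent with mean $0$, variance $1$ and bounded third absolute moments. We assume that $\max_k\sigma_{k,n}=o(1/\log n)$ and that the total variation of $k\mapsto\sigma_{k,n}^2$ tends to zero. The total variance may diverge. In this class we determine all subsequential limits of the eigenvalue point process at a fixed energy $0<|E|<2$. For bounded total variance they are processes of $\Sch$ type. For divergent total variance they are independent superpositions of a Poisson process, coming from the closed set $K\subset[0,1]$ where the variance blows up, and of one Brownian carousel process for each interval complementary to $K$. Every such superposition occurs. In the divergent case we also obtain the joint limit of eigenvalues and eigenfunction shapes. For the stationary limits we prove that interval counts increase in convex order with the disorder, that the level compressibility is $|K|$, and that levels repel exactly when $K\subset\{0,1\}$.
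\end{abstract}

\maketitle

\section{Introduction}

Kritchevski, Valk\'o and Vir\'ag \cite{KVV} studied the passage from extended to localized eigenvectors through the operator
\begin{equation}\label{model}
(H_n\psi)_k=\psi_{k-1}+\psi_{k+1}+\sigma_{k,n}\omega_k\psi_k,\quad 1\le k\le n,\qquad \psi_0=\psi_{n+1}=0.
\end{equation}
Here $\sigma_{k,n}\ge0$, and the $\omega_k$ are independent with $\E\omega_k=0$, $\E\omega_k^2=1$ and $\E|\omega_k|^3$ uniformly bounded. Their laws may depend on $k$ and $n$, and need not have densities. Fix an energy $0<|E|<2$ and write
$$E=2\cos\kappa,\quad \kappa\in(0,\pi),\qquad z=e^{i\kappa},\qquad \rho=1/\sin\kappa .$$
The object of interest is the spectrum $\Lambda_n$ of $A_n=\rho n(H_n-E)$.

Several limits of $\Lambda_n$ are known. In \cite{KVV}, the choice $\sigma_{k,n}=\sigma n^{-1/2}$ leads to the process $\Sch_\tau$, and $\sigma_{k,n}=\sigma k^{-1/2}$ leads to the $\Sine_\beta$ process of \cite{VV}. Han \cite{Han} considered
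\begin{equation}\label{mixed}
\sigma_{k,n}=\frac{\sigma}{n^{\eta}(n+1-k)^{\tau-\eta}},\qquad \sigma>0,\quad 0\le\eta\le\tau,
\end{equation}
and found a further family of limits $\eta\Sch$ at $\tau=\frac12$, and the clock process for $\tau>\frac12$. Poisson statistics below the critical exponent are recorded there as expected but unproved. They were established by Killip and Stoiciu \cite{KS} for CMV matrices with rotation invariant coefficients, and by Kotani and Nakano \cite{KN} for a continuum model. Related Poisson limits are proved in \cite{AD,DL}, and in \cite{Han2} for unfolded eigenvalues of bounded i.i.d.\ potentials at fixed coupling.

Han's examples show that the limit depends on the shape of the variance as well as on its size. This raises the question of which limits are possible. We answer it under the assumption
\begin{equation}\label{H}
\max_k\sigma_{k,n}=o(1/\log n),\qquad \sum_{k=1}^{n-1}|\sigma_{k+1,n}^2-\sigma_{k,n}^2|\to0 .
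\end{equation}
The second condition excludes variances that resonate with the free oscillation. It follows from the first if $k\mapsto\sigma_{k,n}$ has a bounded number of monotone pieces. The model \eqref{mixed} satisfies \eqref{H} whenever $\eta>0$. Under \eqref{H} the disorder can be far above the critical size in some parts of the interval, and critical or negligible in others.

\subsection{Scaling limits of the variance}

We record the variance in the measure
$$\nu_n=\rho^2\sum_{k=1}^n\sigma_{k,n}^2\,\delta_{k/n}.$$

\begin{definition}
A \emph{profile} is a pair $(K,\nu)$, where $K\subset[0,1]$ is closed and $\nu$ is a locally finite measure on $[0,1]\setminus K$. We write $\nu_n\to(K,\nu)$ if $\nu_n(O)\to\infty$ for every relatively open $O\subset[0,1]$ that meets $K$, and $\nu_n\to\nu$ vaguely on $[0,1]\setminus K$. The family of connected components of $(0,1)\setminus K$ is denoted by $\cJ$.
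\end{definition}

We attach point processes to profiles in three steps. Lebesgue measure is denoted by $|\cdot|$.

First let $\nu$ be a finite measure on $I=[a,b]$. To accommodate singular parts of $\nu$, we use length plus variance as the time variable. Put $T=|I|+\nu(I)$ and
$$t(u)=\inf\{t\in I:\ t-a+\nu([a,t])\ge u\},\qquad 0\le u\le T.$$
This function is nondecreasing and $1$-Lipschitz. Let $\mathcal B$ and $\mathcal W$ be independent standard real and complex Brownian motions, with $\E|\mathcal W(1)|^2=1$. Solve
\begin{equation}\label{SDE}
d\theta^\lambda=\lambda\,dt(u)+\sqrt{1-t'(u)}\,\big(d\mathcal B+\im[e^{-i\theta^\lambda}d\mathcal W]\big),\qquad\theta^\lambda(0)=0,
\end{equation}
and set $\Theta^\lambda=\theta^\lambda(T)$. If $\nu$ has a density $w$, then in the variable $t$ this equation has drift $\lambda\,dt$ and noise coefficient $\sqrt{w(t)}$. For $a<b$ the map $\lambda\mapsto\Theta^\lambda$ is smooth and strictly increasing; see \eqref{derivative}. As in \cite{KVV,Han}, define
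$$\Sch^\phi(I,\nu)=\{\lambda:\Theta^\lambda\in\phi+2\pi\Z\},\qquad \Sch^*(I,\nu)=\Sch^U(I,\nu),$$
where $U$ is an independent uniform variable on $[0,2\pi]$. The second process is a Brownian carousel process in the terminology of \cite{KVV,VV}. It is stationary, because $\theta^{\lambda+c}(u)-c(t(u)-a)$ solves \eqref{SDE} with a rotated $\mathcal W$.

Next let $J\in\cJ$, where $\nu(J)$ may be infinite. We define $\Sch^*(J,\nu)$ as the limit in law of $\Sch^*(I,\nu)$ as $I\uparrow J$, through compact intervals whose endpoints are not atoms of $\nu$. The limit exists by Section \ref{sec:random}.

Finally, $\Sch^*(K,\nu)$ is the superposition of independent copies of $\Sch^*(J,\nu)$, one for each $J\in\cJ$, and of an independent Poisson process of intensity $|K|/2\pi$.

\subsection{The point process limit}

\begin{theorem}\label{main}
Let $0<|E|<2$ and assume \eqref{H}. Every subsequence has a further subsequence along which $\nu_n$ converges to a profile. Along any subsequence with $\nu_n\to(K,\nu)$ the following hold.
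\begin{enumerate}
\item If $K\neq\emptyset$, then $\Lambda_n\Rightarrow\Sch^*(K,\nu)$.
\item If $K=\emptyset$ and $z^{2n+2}\to e^{i\phi}$, then $\Lambda_n\Rightarrow\Sch^\phi([0,1],\nu)$.
\end{enumerate}
Conversely, every profile is the limit of $\nu_n$ for some array satisfying \eqref{H}.
\end{theorem}

Thus (1) and (2) list all the limit points of $\Lambda_n$. Part (2) follows from the method of \cite{KVV,Han}. The main content is part (1), where the total variance diverges. A single point of $K$ cuts the operator into asymptotically independent pieces, however slowly the variance near it diverges.

Here are some instances.
\begin{itemize}
\item The profile $K=\emptyset$, $\nu=\sigma^2\rho^2(1-t)^{2\eta-1}dt$, with $0<\eta\le\frac12$, gives the processes $\eta\Sch^\phi$ of \cite{Han}.
\item The profile $K=\{1\}$, $\nu=\frac{8\,dt}{\beta(1-t)}$ gives $\Sine_\beta$. Indeed, under $t=1-e^{-\beta s/4}$ the differences $\theta^\lambda-\theta^0$ solve the stochastic sine equation of \cite{VV}. Reversing the sites shows that the reflected profile also gives $\Sine_\beta$.
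\item If $\sigma_{k,n}=\sigma(\sqrt n+|k-tn|)^{-1/2}$ with $0<t<1$, the limit is the union of two independent $\Sine_\beta$ processes, dilated by $1/t$ and $1/(1-t)$. Here $\beta=8/(\sigma\rho)^2$.
\item If $K$ is a Cantor set and $\nu=0$, the limit consists of infinitely many independently shifted lattices, together with a Poisson process when $|K|>0$.
\end{itemize}
Superpositions of Poisson and random matrix spectra were proposed by Berry and Robnik \cite{BR} for systems with mixed classical dynamics. Here they arise from one Jacobi matrix with constant hopping and potential of vanishing variance.

\subsection{Shape of eigenfunctions}

For $\lambda\in\Lambda_n$ with normalized eigenvector $\psi$, let $m_\lambda=\sum_k|\psi_k|^2\delta_{k/n}$. This belongs to the compact space $\mathcal M$ of probability measures on $[0,1]$. Set $\cP_n=\{(\lambda,m_\lambda):\lambda\in\Lambda_n\}$.

Let $\mathcal Z$ be a standard two-sided Brownian motion. For $t_0\in J\in\cJ$, let $\mathfrak m^J_{t_0}$ be the random probability measure on $J$ with density proportional to
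\begin{equation}\label{shape}
\exp\big(\mathcal Z_{v(t)}-\tfrac12|v(t)|\big),\qquad
v(t)=\begin{cases}\frac12\nu((t_0,t]),&t\ge t_0,\\ -\frac12\nu((t,t_0]),&t<t_0.\end{cases}
\end{equation}
This function is almost surely bounded, so it can be normalized.

\begin{theorem}\label{shapethm}
Let $0<|E|<2$, assume \eqref{H}, and suppose $\nu_n\to(K,\nu)$ with $K\ne\emptyset$. Then $\cP_n$ converges in law on $\R\times\mathcal M$ to the superposition of independent processes $\cP_K$ and $\cP_J$, $J\in\cJ$, with the following properties.
\begin{enumerate}
\item $\cP_K=\{(\lambda,\delta_t):(\lambda,t)\in\Pi\}$, where $\Pi$ is a Poisson process on $\R\times K$ with intensity $d\lambda\,dt/2\pi$.
\item The projection of $\cP_J$ to $\R$ is $\Sch^*(J,\nu)$. For $G\in C_c(\R\times\mathcal M)$,
\begin{equation}\label{intensity}
\E\sum_{(\lambda,m)\in\cP_J}G(\lambda,m)=\frac1{2\pi}\int_\R d\lambda\int_Jdt_0\ \E\,G(\lambda,\mathfrak m^J_{t_0}).
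\end{equation}
\end{enumerate}
\end{theorem}

The processes $\cP_J$ are constructed in Section \ref{sec:shape}. In the limit, a fraction $|K|$ of the eigenfunctions are point masses, and each of the others spreads over exactly one component $J$. The form \eqref{shape} was discovered by Rifkind and Vir\'ag \cite{RV} for constant variance. Versions for decaying and mixed potentials appear in \cite{Nak,Han}.

The case $K=[0,1]$ contains the subcritical behavior anticipated in \cite{Han}. A short additional argument includes the purely decaying model.

\begin{corollary}\label{subcritical}
In the model \eqref{mixed}, let $0<\tau<\frac12$, $0\le\eta\le\tau$ and $0<|E|<2$. Then $\cP_n\Rightarrow\cP_{[0,1]}$. That is, the eigenvalues converge to a Poisson process of intensity $1/2\pi$, and the eigenfunctions to point masses at independent uniform locations.
\end{corollary}

\subsection{Properties of the point process}

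Let $N_{K,\nu}(\lambda)$ be the number of points of $\Sch^*(K,\nu)$ in $(0,\lambda]$. The next result says that the passage from clock to Poisson statistics is monotone in the disorder.

\begin{theorem}\label{monotone}
For every profile and every $\lambda>0$ we have $\E N_{K,\nu}(\lambda)=\lambda/2\pi$. If $K\subset K'$ and $\nu\le\nu'$ on $[0,1]\setminus K'$, then for every convex $h:\R\to\R$,
$$\E\,h(N_{K,\nu}(\lambda))\le\E\,h(N_{K',\nu'}(\lambda)).$$
\end{theorem}

In particular, for an interval of any length, the gap probability and the number variance of $\Sine_\beta$ are nonincreasing in $\beta$. Those of $\eta\Sch^*$ are nondecreasing in $\sigma$ and nonincreasing in $\eta$. All are bounded by their Poisson values.

\begin{proposition}\label{order}
For every profile, with $N=N_{K,\nu}$,
$$\lim_{\lambda\to\infty}\frac{\Var N(\lambda)}{\E N(\lambda)}=|K|,\qquad
\lim_{\lambda\downarrow0}\frac{\PP(N(\lambda)\ge2)}{\frac12(\lambda/2\pi)^2}=1-\sum_{J\in\cJ}|J|^2 .$$
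\end{proposition}

So $\Sch^*(K,\nu)$ is Poisson exactly when $K=[0,1]$, and its number variance is $o(\lambda)$ exactly when $|K|=0$. Its levels repel, in the sense that $\PP(N(\lambda)\ge2)=o(\lambda^2)$, exactly when $K\subset\{0,1\}$.

\begin{remark}
We do not treat $E\in\{0,\pm2\}$, and we do not claim that the logarithm in \eqref{H} is necessary. We also do not determine which profiles give the same law. For example, rearranging the components leaves the law unchanged.
\end{remark}

\subsection{Plan of the paper}

Section \ref{sec:phase} introduces the Pr\"ufer phases and their diffusion limit for bounded variance. Section \ref{sec:uniform} contains the main estimate: the difference of two phases has the same mean as in the free model, up to $o(1)$, even when the total variance diverges. In the rotation invariant model of \cite{KS} this holds exactly, and our use of the relative phase follows that work. For \eqref{model} the errors must be summed over many localization lengths. We control them with a fractional moment of order $1-1/\log n$.

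Section \ref{sec:process} proves Theorem \ref{main}. As in the classical proofs of Poisson statistics \cite{Mol,Min}, we divide the interval into blocks. Here the cuts are made at points of $K$, where all the phases merge modulo $2\pi$. Section \ref{sec:shape} proves Theorem \ref{shapethm} and Corollary \ref{subcritical}. Section \ref{sec:prop}, which does not use Section \ref{sec:shape}, proves Theorem \ref{monotone} and Proposition \ref{order}.

\section{Phase evolution}\label{sec:phase}

To keep track of eigenfunctions, we let the spectral parameter depend on position. A \emph{parameter} is a real Lipschitz function $f$ on $[0,1]$. It acts on vectors by multiplication with $f(k/n)$. Put
$$s_k=\rho\sigma_{k,n},\qquad \xi_k=-s_k\omega_k,\qquad \cF_k=\sigma(\omega_1,\dots,\omega_k).$$
Unless otherwise indicated, constants depend only on $E$, on the third moment bound, and on the number, the sup norms and the Lipschitz constants of the parameters in use.

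Let $\Phi_t$ be the flow on $\R$ of the vector field $b(x)=1-\cos x$. Since $\cot(\Phi_t(x)/2)=\cot(x/2)-t$, this is the action of the shear $\zeta\mapsto\zeta-t\im\zeta$ on $x=2\arg\zeta$. Hence
\begin{equation}\label{flow}
\Phi_t(x+2\pi)=\Phi_t(x)+2\pi,\quad 0<\Phi_t'(x)\le(1+|t|)^2,\quad |\Phi_t(x)-x|\le2|t|.
\end{equation}

Let $\psi$ solve the difference equation $(A_n-f)\psi=0$ with $\psi_0=0$, $\psi_1=1$, leaving $\psi_{n+1}$ free. The numbers $\zeta_k=\bar z\psi_{k+1}-\psi_k$ satisfy
$$\zeta_k=\bar z\big(\zeta_{k-1}-(\xi_k+f(k/n)/n)\im\zeta_{k-1}\big).$$
Therefore a lift of $2\arg\zeta_k$ is given by
\begin{equation}\label{recursion}
x_k^f=\Phi_{f(k/n)/n}\circ\Phi_{\xi_k}(x_{k-1}^f)-2\kappa,\qquad x_0^f=-2\kappa .
\end{equation}
We will also run \eqref{recursion} from other times and initial values. Its solutions are nondecreasing in the initial value and in the parameter. Adding $2\pi$ to the initial value adds $2\pi$ to the solution.

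We have $\psi_{n+1}=0$ exactly when $x_n^f\in2\pi\Z$, and $\lambda\mapsto x_n^{f+\lambda}$ is continuous and strictly increasing. Also $\lfloor x_n^f/2\pi\rfloor$ is constant on the convex set of $f$ with $A_n-f>0$. It follows that
\begin{equation}\label{field}
\cN_n(f):=\lfloor x_n^f/2\pi\rfloor-\lfloor x_n^0/2\pi\rfloor
\end{equation}
is the number of nonpositive eigenvalues of $A_n-f$ minus that of $A_n$. On constant parameters, $\cN_n$ is the counting function of $\Lambda_n$.

Define $\theta^f$ and $\Theta^f$ by \eqref{SDE}, with the drift replaced by $f(t(u))\,dt(u)$.

\begin{lemma}\label{diffusion}
Assume \eqref{H}. Let $k\le l$ depend on $n$, with $[k/n,l/n]$ converging to an interval $I$, possibly a single point. Suppose that $\sum_{k<i\le l}s_i^2\delta_{i/n}$ converges weakly to a finite measure $\nu$ on $I$. Start the phases with parameters $f_0,\dots,f_m$ at time $k$ from an arbitrary common deterministic value $y_n$. Then
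$$\big(x_l^{f_j}+2\kappa(l-k)-y_n\big)_{j}\Rightarrow(\Theta^{f_j})_j .$$
\end{lemma}

\begin{proof}
Put $\varphi_i^j=x_i^{f_j}+2\kappa(i-k)-y_n$, and place step $i$ at time $u_i=\sum_{k<r\le i}(1/n+s_r^2)$. The mesh tends to zero, $u_l\to T$, and the map $u_i\mapsto i/n$ converges uniformly to $t(\cdot)$. We have
$$\Phi_t(x)-x=tb(x)+\tfrac12t^2bb'(x)+O(|t|^3).$$
So the increments of $\varphi$ have conditional mean and second moment $O(u_i-u_{i-1})$, and the sum of their third absolute moments tends to zero. By Aldous' criterion the processes are tight, with continuous limits.

The averages over $x$ of $b(x)$, $bb'(x)$ and $b(x)b(x+\alpha)$ are $1$, $0$ and $1+\frac12\cos\alpha$. Their other Fourier modes have frequency $\pm1$ or $\pm2$. For $G\in C_c^\infty(\R^{m+1})$, Taylor's formula therefore writes the conditional mean of $G(\varphi_i)-G(\varphi_{i-1})$ as
\begin{equation}\label{generator}
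\frac1n\sum_jf_j(i/n)\,\partial_jG+\frac{s_i^2}2\sum_{j,j'}\Big(1+\tfrac12\cos(\varphi^j-\varphi^{j'})\Big)\partial_j\partial_{j'}G
\end{equation}
evaluated at $\varphi_{i-1}$, plus $o(u_i-u_{i-1})$, plus finitely many terms $c_iz^{2qi}g(\varphi_{i-1})$. In these terms $q\in\{\pm1,\pm2\}$, the function $g$ is bounded and Lipschitz uniformly in $n$, and $c_i$ is $s_i^2$ or $f_j(i/n)/n$.

Since $0<|E|<2$, we have $z^{2q}\neq1$. Summation by parts bounds all partial sums of such terms by
$$C\Big(\max_i|c_i|+\sum_i|c_{i+1}-c_i|+\sum_i|c_i|\,|\varphi_i-\varphi_{i-1}|\Big).$$
The mean of this bound tends to zero by \eqref{H}. Every limit thus solves the martingale problem given by \eqref{generator}, which is that of \eqref{SDE}. The coefficients are bounded and Lipschitz in $\theta$, so the solution is unique.
\end{proof}

\section{Uniform estimates}\label{sec:uniform}

Let $x_i$ and $y_i$ solve \eqref{recursion} with parameters $f$ and $\tilde f$, from arbitrary deterministic values at time $k$. Write
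$$\alpha_i=y_i-x_i,\qquad d(x,y)=|\sin((y-x)/2)|,\qquad d_i=d(x_i,y_i).$$
The bounds in the next lemma do not involve $\sum_is_i^2$.

\begin{lemma}\label{key}
Let $0\le k<l\le n$ and $p\in[\frac12,1)$. Put $\epsilon=\max_{k<i\le l}s_i$ and $V=\sum_{k<i<l}|s_{i+1}^2-s_i^2|$. There are $c,C>0$, independent of $p$, such that if
$$(l-k)n^{-p}\le3,\qquad V\le1,\qquad\epsilon\le c(1-p),$$
then
\begin{gather}
\sum_{k<i\le l}s_i^2\,\E d_{i-1}^3\le C,\label{occupation}\\
\Big|\E\alpha_l-\alpha_k-\frac1n\sum_{k<i\le l}(\tilde f-f)(i/n)\Big|\le C\Big(\frac\epsilon{1-p}+V+\frac1n\Big).\label{mean}
\end{gather}
\end{lemma}

\begin{proof}
All sums are over $k<i\le l$. Put $S=\sum s_i^2\,\E d_{i-1}^p$.

\emph{Step 1: one step of the recursion.} Let $X=b(x)\partial_x+b(y)\partial_y$ denote differentiation along the flow $\Phi_t$ in both variables. A direct computation gives
\begin{equation}\label{Xd}
Xd^p=p\,a\,d^p,\qquad a=\tfrac12(\sin x+\sin y).
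\end{equation}
Consider the functions $G=d^pe^{i(jx+j'y)}$, of \emph{degree} $q=j+j'$, and $G=e^{iqy}-e^{iqx}$, of degree $q$. Only finitely many integers $j,j',q$ will occur. Each such $G$ satisfies $G(x+u,y+u)=e^{iqu}G(x,y)$ and is $p$-H\"older with bounded constant. Moreover $|X^rG|\le Cd^p$ for $0\le r\le3$.

By \eqref{flow}, $d(\Phi_tx,\Phi_ty)\le C(1+|t|)^2d(x,y)$. It follows that for all real $t$,
\begin{equation}\label{taylor}
\big|G(\Phi_tx,\Phi_ty)-(G+tXG+\tfrac12t^2X^2G)(x,y)\big|\le C|t|^3d(x,y)^p .
\end{equation}
For $|t|\le1$ this is Taylor's formula. For $|t|>1$ each term on the left is at most $Ct^2d^p$. In \eqref{recursion}, the parameter moves each phase by $O(1/n)$, and the rotation multiplies $G$ by $\bar z^{2q}$. Writing $G_i=G(x_i,y_i)$, we get
\begin{equation}\label{onestep}
\E G_i=\bar z^{2q}\,\E\big(G+\tfrac12s_i^2X^2G\big)_{i-1}+O\big(s_i^3\,\E d_{i-1}^p+n^{-p}\big).
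\end{equation}

\emph{Step 2: oscillating terms.} We remove these by summation by parts, as is usual for Pr\"ufer variables; see \cite{KLS}. Let $G$ have degree $q\in\{\pm1,\pm2\}$. By \eqref{onestep},
$$(\bar z^{2q}-1)\E G_{i-1}=\E G_i-\E G_{i-1}+O(s_i^2\,\E d_{i-1}^p+n^{-p}).$$
Multiply by $s_i^2$ and sum. Since $|\sum s_i^2(\E G_i-\E G_{i-1})|\le C(\epsilon^2+V)$ and $\bar z^{2q}\ne1$, we obtain
\begin{equation}\label{osc}
\Big|\sum s_i^2\,\E G_{i-1}\Big|\le C(\epsilon^2S+\epsilon^2+V).
\end{equation}

\emph{Step 3: the fractional moment.} By \eqref{Xd}, $X^2d^p=(pXa+p^2a^2)d^p$, where
\begin{align*}
Xa&=-\tfrac12+\tfrac12(\cos x+\cos y)-\tfrac14(\cos2x+\cos2y),\\
a^2&=\tfrac12(1-d^2)(1-\cos(x+y)).
\end{align*}
Therefore
$$\tfrac12X^2d^p=-\tfrac14\big(p(1-p)+p^2d^2\big)d^p+R,$$
where $R$ is a linear combination, with bounded coefficients, of functions of degree $\pm1$ and $\pm2$. Sum \eqref{onestep} for $G=d^p$, and apply \eqref{osc} to $R$. Using $0\le d\le1$ and $p\ge\frac12$, we find
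$$\frac{1-p}8\,S+\frac1{16}\sum s_i^2\,\E d_{i-1}^3\le C\epsilon S+C.$$
If $c$ is small, the term $C\epsilon S$ can be absorbed on the left. This proves \eqref{occupation}, together with
\begin{equation}\label{Sbound}
S\le C/(1-p).
\end{equation}

\emph{Step 4: the mean.} The map $\Phi_t-\mathrm{id}$ is periodic and has Lipschitz constant at most $(1+|t|)^2$. So the proof of \eqref{taylor} also applies to the function $y-x$. Including the effect of the parameters, we get
\begin{align*}
\E[\alpha_i-\alpha_{i-1}\mid\cF_{i-1}]={}&\tfrac12s_i^2\big(bb'(y_{i-1})-bb'(x_{i-1})\big)\\
&+\tfrac1n\big(\tilde f(i/n)b(y_{i-1})-f(i/n)b(x_{i-1})\big)\\
&+O\big(s_i^3d_{i-1}^p+s_i/n+n^{-2}\big).
\end{align*}
Take expectations and sum over $i$. Since $bb'(x)=\sin x-\frac12\sin2x$, the first line is controlled by \eqref{osc}. The third line contributes $O(\epsilon S+\epsilon+1/n)$.

For the second line, note that $\E e^{ix_r}=\bar z^2\E e^{ix_{r-1}}+O(\epsilon+1/n)$ for $k<r\le l$. Summation by parts with weights $f(r/n)/n$ gives
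$$\frac1n\sum f(i/n)\,\E\cos x_{i-1}=O(\epsilon+1/n),$$
and the same holds for $\tilde f$ and $y$. So $b$ may be replaced by $1$ in the second line. Now \eqref{mean} follows from \eqref{Sbound}.
\end{proof}

Assume \eqref{H} and take $p=1-1/\log n$, so that $n^{1-p}=e$. For large $n$ the lemma applies to all $k<l$, and gives
\begin{equation}\label{meano}
\E[\alpha_l\mid\cF_k]=\alpha_k+\int_{k/n}^{l/n}(\tilde f-f)\,dt+o(1).
\end{equation}
Here $o(1)$ is bounded by a deterministic sequence, uniformly in $k$, $l$ and the values at time $k$. In particular $k$ may be a stopping time bounded by $l$.

Both $x$ and $y$ lie between the two solutions with data $(x_k\wedge y_k,f\wedge\tilde f)$ and $(x_k\vee y_k,f\vee\tilde f)$. Applying \eqref{meano} to these gives the stability estimate
\begin{equation}\label{stability}
\E\big[|y_l-x_l|\bigm|\cF_k\big]\le|y_k-x_k|+\int_{k/n}^{l/n}|\tilde f-f|\,dt+o(1).
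\end{equation}

Fix parameters $f_0=0,f_1,\dots,f_m$. Write $\bx_k=(x_k^{f_0},\dots,x_k^{f_m})$ and $\one=(1,\dots,1)$. We call a deterministic sequence $k=k(n)$ a \emph{merging time} if there is an $\cF_k$-measurable $M\in\Z^{m+1}$ such that
\begin{equation}\label{merge}
\E\,|\bx_k-x_k^0\one-2\pi M|\to0 .
\end{equation}

\begin{lemma}\label{merging}
Assume \eqref{H}, $\nu_n\to(K,\nu)$ and $t\in K$. There are times $k\le k'\le n$ with $k/n,k'/n\to t$ such that $k$ is a merging time and $\sum_{k<i\le k'}s_i^2\to\infty$.
\end{lemma}

\begin{proof}
Choose intervals shrinking to $t$ whose $\nu_n$-mass diverges. Since $\max s_i\to0$, each can be split into a left and a right part, both with divergent mass. By \eqref{occupation},
$$\sum_is_i^2\sum_j\E\,d(x_{i-1}^0,x_{i-1}^{f_j})^3\le C.$$
So the inner sum tends to zero for some site $i$ in the left part. Take $k=i-1$, and let $k'$ be the last site of the right part.
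\end{proof}

\section{Process level convergence}\label{sec:process}

In this section we prove Theorem \ref{main}. We begin with the two assertions about profiles. We then find the limit with a random boundary condition at $n$, and finally return to the Dirichlet condition.

\subsection{Compactness and realization of profiles}\label{sec:profiles}

Pass to a subsequence along which $\nu_n(O)$ converges in $[0,\infty]$ for every relatively open interval $O$ with rational endpoints. Let $K$ be the complement of the union of those $O$ for which the limit is finite. The measures $\nu_n$ are locally bounded off $K$, so a further subsequence converges to a profile $(K,\nu)$.

Conversely, let $(K,\nu)$ be given, and let $K_r\subset K$ be a finite $1/r$-net of $K$. Take the finite measure
$$\nu|_{\{\operatorname{dist}(\cdot,K)\ge1/r\}}+r\sum_{t\in K_r}\delta_t$$
and mollify it inside $[0,1]$, moving mass by at most $1/r$. This gives smooth functions $w_r\ge0$ with $w_r\,dt\to(K,\nu)$. If $r(n)\to\infty$ slowly enough, the array
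\begin{equation}\label{realize}
s_k^2=w_{r(n)}(k/n)/n
\end{equation}
satisfies \eqref{H}, and $\nu_n\to(K,\nu)$.

For the rest of this section we assume \eqref{H} and $\nu_n\to(K,\nu)$.

\subsection{Random boundary condition}\label{sec:random}

Fix $\vartheta\in\R^{m+1}$ with $\sum_j\vartheta_j=0$. For $\bx=(x^{(0)},\dots,x^{(m)})$ define
$$F(\bx)=\frac1{2\pi}\int_0^{2\pi}\exp\Big(i\sum_j\vartheta_j\Big\lfloor\frac{x^{(j)}-u}{2\pi}\Big\rfloor\Big)du .$$
The integrand is $2\pi$-periodic in $u$. The function $F$ is bounded by $1$ and is Lipschitz, uniformly in $\vartheta$. For $y\in\R$ and $M\in\Z^{m+1}$,
\begin{equation}\label{Fprop}
F(y\one)=1,\qquad F(\bx+y\one+2\pi M)=e^{i\vartheta\cdot M}F(\bx).
\end{equation}
Let $\Gamma_{k,l}(y)$ be the mean of $F(\bx_l)$ when the phases start from $y\one$ at time $k$. Finally, put
$$\chi(t)=\frac1{2\pi}\int_\R\Big[\exp\Big(i\sum_j\vartheta_j1_{\{u\le f_j(t)\}}\Big)-1\Big]du .$$
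This is a Lipschitz function with nonpositive real part.

\begin{lemma}\label{blocks}
Uniformly in $y$ and in $k\le k'\le l'\le l$,
\begin{gather}
\big|\Gamma_{k,l}(y)-\E\,\Gamma_{k',l'}(x_{k'}^0)\big|\le C\,\frac{(k'-k)+(l-l')}n+o(1),\label{trim}\\
\Big|\Gamma_{k,l}(y)-\exp\int_{k/n}^{l/n}\chi(t)\,dt\Big|\le C\Big(\frac{l-k}n\Big)^2+o(1).\label{short}
\end{gather}
In \eqref{trim}, the phase $x^0$ starts from $y$ at time $k$.
\end{lemma}

\begin{proof}
We first show that
\begin{equation}\label{Fmart}
\big|\E[F(\bx_l)\mid\cF_{l'}]-F(\bx_{l'})\big|\le C(l-l')/n+o(1).
\end{equation}
By \eqref{stability} we may replace all the parameters by $0$ after time $l'$. All coordinates are then moved by the same increasing homeomorphism $\Psi$, which commutes with translation by $2\pi$.

The coordinates of $\bx_{l'}$ cut the circle into at most $m+1$ arcs, and the integrand defining $F$ is constant on each. Since $\lfloor(x-u)/2\pi\rfloor=\lfloor(\Psi x-\Psi u)/2\pi\rfloor$, the integrand for $\bx_l$ takes the same constants on the image arcs. By \eqref{meano}, each image arc has the original length in conditional mean, up to $o(1)$. This proves \eqref{Fmart}.

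Next, \eqref{stability} gives $\E|\bx_{k'}-x_{k'}^0\one|\le C(k'-k)/n+o(1)$. Using \eqref{stability} again, we may restart from $x_{k'}^0\one$ at time $k'$ at the same cost. This proves \eqref{trim}.

For \eqref{short}, put $\ell=(l-k)/n$. By \eqref{stability} we may replace each $f_j$ by the constant $\lambda_j=f_j(k/n)$, at cost $C\ell^2+o(1)$. Relabel so that $\lambda_0\le\dots\le\lambda_m$. With $U$ independent and uniform on $[0,2\pi]$, let
$$N_j=\Big\lfloor\frac{x_l^{\lambda_j}-U}{2\pi}\Big\rfloor-\Big\lfloor\frac{x_l^{\lambda_{j-1}}-U}{2\pi}\Big\rfloor\ge0,\qquad N=\sum_{j=1}^mN_j .$$
By \eqref{meano}, $\E N_j=(\lambda_j-\lambda_{j-1})\ell/2\pi+o(1)$.

Let $\alpha=x^{\lambda_m}-x^{\lambda_0}\ge0$. Averaging over $U$ gives $\E(N-1)_+=\E(\alpha_l-2\pi)_+/2\pi$. Let $k_*$ be the first time that $\alpha$ exceeds $2\pi$. By monotonicity and periodicity, $\alpha$ stays above $2\pi$ after $k_*$. Markov's inequality then gives $\PP(k_*\le l)\le C\ell+o(1)$.

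The map $\Phi_\xi$ preserves the inequality $\alpha\le2\pi$, so $\alpha_{k_*}\le2\pi+C/n$. Applying \eqref{meano} from time $k_*$ gives
$$\E(N-1)_+\le C\ell^2+o(1).$$
Finally, put $\vartheta_j'=\sum_{r\ge j}\vartheta_r$. Then $\E F(\bx_l)=\E\exp(i\sum_j\vartheta_j'N_j)$, and
$$\Big|e^{i\sum_j\vartheta'_jN_j}-1-\sum_jN_j(e^{i\vartheta_j'}-1)\Big|\le6(N-1)_+ .$$
Thus $\Gamma_{k,l}(y)=1+\ell\chi(k/n)+O(\ell^2)+o(1)$, which gives \eqref{short}.
\end{proof}

We can now construct the limit. Let $I\subset J\in\cJ$ be a compact interval whose endpoints are not atoms of $\nu$. Using the SDE for $(I,\nu)$, define
$$\cN_I(f)=\Big\lfloor\frac{\Theta^f-U}{2\pi}\Big\rfloor-\Big\lfloor\frac{\Theta^0-U}{2\pi}\Big\rfloor,\qquad\gamma_I=\E\,e^{i\sum_j\vartheta_j\cN_I(f_j)}.$$
If $[k'/n,l'/n]\to I$, Lemma \ref{diffusion} gives $\Gamma_{k',l'}(y)\to\gamma_I$ uniformly in $y$. By \eqref{stability} and Fatou's lemma,
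\begin{equation}\label{L1}
\E|\cN_I(f)-\cN_I(\tilde f)|\le\frac1{2\pi}\int_I|f-\tilde f|\,dt .
\end{equation}

For $I\subset I'$, the limit of \eqref{trim} reads $|\gamma_I-\gamma_{I'}|\le C|I'\setminus I|$. So as $I\uparrow J$, the finite-dimensional distributions of $\cN_I$ converge to those of a field $\cN_J$, which also satisfies \eqref{L1}. Restricting to constant parameters proves the existence of $\Sch^*(J,\nu)$. Put $\gamma_J=\lim\gamma_I$. Another use of \eqref{trim} gives
\begin{equation}\label{long}
\sup_y|\Gamma_{k,l}(y)-\gamma_J|\to0\qquad\text{whenever }[k/n,l/n]\to\overline J .
\end{equation}

Let $\Pi$ be the Poisson process in Theorem \ref{shapethm}. Take $\Pi$ and the fields $\cN_J$ independent, and set
$$\cN_K(f)=\sum_{(\lambda,t)\in\Pi}\big(1_{\{\lambda\le f(t)\}}-1_{\{\lambda\le0\}}\big),\qquad\cN=\cN_K+\sum_{J\in\cJ}\cN_J .$$
The last sum converges in $L^1$ by \eqref{L1}. On constant parameters, $\cN$ is the counting function of $\Sch^*(K,\nu)$.

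\begin{proposition}\label{product}
Whether or not $K$ is empty,
$$\E F(\bx_n)\to\exp\Big(\int_K\chi\,dt\Big)\prod_{J\in\cJ}\gamma_J=\E\,e^{i\sum_j\vartheta_j\cN(f_j)} .$$
\end{proposition}

\begin{proof}
The equality follows from the formula for the characteristic functional of a Poisson process. If $k$ is a merging time and $l\ge k$, then \eqref{stability}, \eqref{merge} and \eqref{Fprop} give
\begin{equation}\label{factor}
\E F(\bx_l)=\E\big[F(\bx_k)\Gamma_{k,l}(x_k^0)\big]+o(1).
\end{equation}

Fix $\delta>0$, and let $\cJ_\delta$ consist of the components longer than $\delta$. Let $0=t_0<\dots<t_L=1$ consist of $0$, $1$, the endpoints of these components, and a finite $\delta$-net of $K$ contained in $K$. Then $t_1,\dots,t_{L-1}\in K$.

Each $(t_{i-1},t_i)$ either belongs to $\cJ_\delta$ or has length at most $3\delta$. Otherwise, removing a length $\delta$ from each end would leave an open interval that meets $K$, contradicting the choice of the net.

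Take $k_0=0$ and $k_L=n$. For $0<i<L$, choose merging times $k_i$ with $k_i/n\to t_i$ by Lemma \ref{merging}. Apply \eqref{factor} successively, using \eqref{long} on the intervals in $\cJ_\delta$ and \eqref{short} on the others. All factors have modulus at most one, and the squared lengths of the short intervals sum to at most $3\delta$. Hence
$$\E F(\bx_n)=\exp\Big(\int_{[0,1]\setminus\bigcup\cJ_\delta}\chi\,dt\Big)\prod_{J\in\cJ_\delta}\gamma_J+O(\delta)+o(1).$$
Let $n\to\infty$ and then $\delta\to0$.
\end{proof}

\subsection{Dirichlet boundary condition}

\begin{proposition}\label{fieldlimit}
If $K\ne\emptyset$, the finite-dimensional distributions of $\cN_n$ converge to those of $\cN$.
\end{proposition}

\begin{proof}
We show that $x_n^0$ is asymptotically uniform modulo $2\pi$ and independent of $\bx_n-x_n^0\one$. It suffices to prove that
\begin{equation}\label{uniform}
\E\big[e^{iqx_n^0}h(\bx_n-x_n^0\one)\big]\to0
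\end{equation}
for every integer $q\ne0$ and every bounded Lipschitz function $h$.

First we claim that, uniformly in the value at time $k$,
\begin{equation}\label{onephase}
\sum_{k<i\le l}s_i^2\to\infty\quad\Longrightarrow\quad\E[e^{iqx_l^0}\mid\cF_k]\to0 .
\end{equation}
Given $R>0$, choose $k''\in[k,l]$ with $\sum_{k''<i\le l}s_i^2\to R$, and condition on $\cF_{k''}$. Along subsequences Lemma \ref{diffusion} applies, and $\Theta^0$ is Gaussian with variance $3R/2$. So the upper limit of the modulus in \eqref{onephase} is at most $e^{-3q^2R/4}$. Let $R\to\infty$.

Let $t^*=\max K$. Take the merging time $k$ given by Lemma \ref{merging} at $t^*$, and $M$ as in \eqref{merge}. The vectors $M$ are tight by \eqref{stability}. If $t^*<1$, choose $t\in(t^*,1)$ that is not an atom of $\nu$. If $t^*=1$, put $t=1$. Let $l=\lfloor tn\rfloor$, and let $\tilde\bx$ start from $x_l^0\one$ at time $l$. Its zeroth coordinate is $x^0$. By \eqref{stability},
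$$\E|\bx_n-\tilde\bx_n-2\pi M|\le C(t-t^*)+o(1).$$

Lemma \ref{diffusion} on $[t,1]$ gives a bounded function $\bar h$ on $\Z^{m+1}$ such that, in $L^1$,
$$\E\big[e^{iqx_n^0}h(\tilde\bx_n-x_n^0\one+2\pi M)\bigm|\cF_l\big]=e^{iq(x_l^0-2\kappa(n-l))}\,\bar h(M)+o(1).$$
For $t=1$ this identity is immediate. Since $M$ is $\cF_k$-measurable, the mean of the right side tends to zero by \eqref{onephase}. So the upper limit of the modulus in \eqref{uniform} is $O(t-t^*)$, and \eqref{uniform} follows.

The vectors $\bx_n-x_n^0\one$ are tight by \eqref{stability}. Along a subsequence they converge to some $\mathbf D$, jointly with the convergence of $x_n^0$ modulo $2\pi$ to an independent uniform variable $U$. Almost surely no coordinate of $\mathbf D+U\one$ lies in $2\pi\Z$. By \eqref{field}, both $\E\exp(i\sum_j\vartheta_j\cN_n(f_j))$ and $\E F(\bx_n)$ then converge to $\E F(\mathbf D)$. Proposition \ref{product} identifies this limit.
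\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
The assertions about profiles were proved in Section \ref{sec:profiles}. Part (1) is Proposition \ref{fieldlimit} for constant parameters. For part (2), Lemma \ref{diffusion} gives $x_n^\lambda+2\kappa(n+1)\Rightarrow\Theta^\lambda$, jointly for finitely many $\lambda$. The variable $\Theta^\lambda$ is either a nondegenerate Gaussian or the constant $\lambda$. So the counts converge jointly on intervals with endpoints outside $\phi+2\pi\Z$, which suffices.
\end{proof}

\section{Shape of eigenfunctions}\label{sec:shape}

The number $m_\lambda(f)=\int f\,dm_\lambda$ is the first order response of the eigenvalue $\lambda$ to the perturbation $f$. We use this to read the eigenfunctions off the field $\cN$.

\subsection{Differentiating the counting field}

Fix $g\in C_c^\infty(\R)$ and a parameter $f$. Constants may now depend on $g$. For $0<h\le1$ and any of our fields $\cN'$, set
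$$\Delta_h\cN'=\frac1h\int_\R g(\lambda)\big(\cN'(\lambda+hf)-\cN'(\lambda)\big)\,d\lambda .$$
Both field values are nondecreasing in $\lambda$, with increments of bounded mean on bounded intervals. Riemann sums therefore approximate this integral in $L^1$, uniformly over the fields. So finite-dimensional convergence of the fields implies joint convergence in law of any finitely many such integrals.

Let $\hat g$ be a primitive of $g$, and put $Q(h)=\operatorname{tr}\hat g(A_n-hf)$. By \eqref{field} and first order perturbation theory,
$$\Delta_h\cN_n=\frac{Q(0)-Q(h)}h,\qquad Q'(0)=-\sum_{\lambda\in\Lambda_n}g(\lambda)m_\lambda(f).$$
Let $\mu_i,\psi^i$ be the eigenvalues and normalized eigenvectors of $A_n-hf$. With the quotient read as $g'(\mu_i)$ on the diagonal,
\begin{align*}
|Q''(h)|&=\Big|\sum_{i,j}\frac{g(\mu_i)-g(\mu_j)}{\mu_i-\mu_j}|\langle\psi^i,f\psi^j\rangle|^2\Big|\\
&\le2\|g'\|_\infty\|f\|_\infty^2\,\#\{i:\mu_i\in\operatorname{supp}g\}.
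\end{align*}
For $h\le1$ the last count is at most the number of points of $\Lambda_n$ in a fixed interval. Its mean is bounded by \eqref{stability}. Thus
\begin{equation}\label{response}
\E\Big|\Delta_h\cN_n-\sum_{\lambda\in\Lambda_n}g(\lambda)m_\lambda(f)\Big|\le Ch .
\end{equation}

The same argument applies to the operator restricted to the sites in $nI$, with the condition that the final phase lies in $U+2\pi\Z$. This condition only changes the last diagonal entry. The fields of these operators converge to $\cN_I$ by Lemma \ref{diffusion}, and the constant in \eqref{response} does not depend on $I$.

By Fatou's lemma, each of the fields $\cN'=\cN_I,\cN_J,\cN$ satisfies $\E|\Delta_h\cN'-\Delta_{h'}\cN'|\le C(h+h')$. Hence $\Delta_h\cN'$ has an $L^1$ limit $D\cN'(g,f)$ as $h\to0$, and the error is at most $Ch$. This uniform bound lets us interchange limits. Jointly for finitely many pairs $(g,f)$, we obtain
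\begin{equation}\label{Dconv}
\sum_{\lambda\in\Lambda_n}g(\lambda)m_\lambda(f)\Rightarrow D\cN(g,f),\qquad D\cN_I(g,f)\Rightarrow D\cN_J(g,f)\quad(I\uparrow J).
\end{equation}
By \eqref{L1}, $\E|\Delta_h\cN_J|\le C|J|$. We may therefore differentiate $\cN$ term by term:
\begin{equation}\label{Dsum}
D\cN(g,f)=\sum_{(\lambda,t)\in\Pi}g(\lambda)f(t)+\sum_{J\in\cJ}D\cN_J(g,f).
\end{equation}

\subsection{Intervals of finite variance}

The computation here follows Rifkind and Vir\'ag \cite{RV}; see also \cite[Section 5]{Han}. Differentiating \eqref{SDE} in the parameter gives a linear equation, whose solution is
\begin{equation}\label{derivative}
\partial_h\Theta^{\lambda+hf}\big|_{h=0}=\int_0^Tf(t(u))\,e^{r^\lambda(u)-r^\lambda(T)}\,dt(u),
\end{equation}
where $r^\lambda(0)=0$ and
$$dr^\lambda=\sqrt{1-t'}\,\re[e^{-i\theta^\lambda}d\mathcal W]+\tfrac14(1-t')\,du .$$
Let $m_\lambda^I$ be the image of $e^{r^\lambda(u)}dt(u)$ under $t(\cdot)$, normalized to mass one. Put
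$$\cP_I=\{(\lambda,m_\lambda^I):\lambda\in\Sch^*(I,\nu)\}.$$
By the implicit function theorem, a root $\lambda(h)$ of $\Theta^{\lambda+hf}\in U+2\pi\Z$ has derivative $-m_\lambda^I(f)$ at $h=0$. Therefore
\begin{equation}\label{DI}
D\cN_I(g,f)=\sum_{(\lambda,m)\in\cP_I}g(\lambda)m(f).
\end{equation}

Average over $U$ and change variables from $\Theta^\lambda$ to $\lambda$. Using \eqref{derivative} with $f=1$, we get
$$\E\sum_{(\lambda,m)\in\cP_I}G(\lambda,m)=\frac1{2\pi}\int_\R d\lambda\int_0^Tdt(u_0)\ \E\big[e^{r^\lambda(u_0)-r^\lambda(T)}G(\lambda,m_\lambda^I)\big].$$
In the time $v=\frac12\int(1-t')\,du$, the process $r^\lambda$ is a Brownian motion with drift $\frac12$. By Girsanov's theorem, the exponential weight changes the drift to $-\frac12$ after $u_0$. Under this weight $r^\lambda-r^\lambda(u_0)$ has the law of the exponent in \eqref{shape}, with $t_0=t(u_0)$. This holds whenever $t_0$ is not an atom of $\nu$, hence for almost every $t_0$. So \eqref{intensity} holds with $I$ in place of $J$.

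\subsection{Proof of the joint scaling limit}

\begin{proof}[Proof of Theorem \ref{shapethm}]
The families $\cP_n$ and $\cP_I$ are tight, since $\mathcal M$ is compact. The process $\Sch^*(K,\nu)$ is simple, by stationarity and the second limit in Proposition \ref{order}. So is each $\Sch^*(J,\nu)$. A marked configuration with simple projection is determined by the sums $\sum g(\lambda)m(f)$, for countably many $g$ and $f$.

By \eqref{Dconv} and \eqref{DI}, the processes $\cP_I$ therefore have a unique limit in law as $I\uparrow J$. We call it $\cP_J$. In the same way, \eqref{Dconv} and \eqref{Dsum} identify the limit of $\cP_n$ with the stated superposition.

It remains to let $I\uparrow J$ in the intensity formula. The counts of $\cP_I$ converge in law, and their means converge by \eqref{meanJ} below. Hence they are uniformly integrable. Also $\mathfrak m^I_{t_0}\to\mathfrak m^J_{t_0}$ almost surely. This proves \eqref{intensity}.
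\end{proof}

\begin{proof}[Proof of Corollary \ref{subcritical}]
Every interval of positive length has $\nu_n$-mass at least of order $n^{1-2\tau}$. So $K=[0,1]$. If $\eta>0$, then \eqref{H} holds and Theorem \ref{shapethm} applies.

If $\eta=0$, reverse the sites so that $\sigma_{k,n}=\sigma k^{-\tau}$, and put $l=\lfloor n^{1/4}\rfloor$. For fixed $k$, \eqref{flow} gives $\E|x_k^f-x_k^0|\to0$. For large fixed $k$, Lemma \ref{key} applies between $k$ and $l$ with $p=\frac12$. Arguing as for \eqref{stability}, we get
$$\limsup_n\E|x_l^f-x_l^0|\le Ck^{-\tau}.$$
Since $k$ is arbitrary, $l$ is a merging time with $M=0$. Condition \eqref{H} holds on the sites after $l$. The proofs of Propositions \ref{product} and \ref{fieldlimit} now apply with starting time $l$ in place of $0$. The counts still have bounded mean, so the proof of Theorem \ref{shapethm} applies as well.
\end{proof}

\section{Properties of the point process}\label{sec:prop}

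Fix $\lambda>0$, and let $N_I$ and $N_J$ count the points of $\Sch^*(I,\nu)$ and $\Sch^*(J,\nu)$ in $(0,\lambda]$. The difference $\alpha=\theta^\lambda-\theta^0$ solves
\begin{equation}\label{alpha}
d\alpha=\lambda\,dt(u)+\sqrt{2(1-t'(u))}\,\sin(\alpha/2)\,dB,\qquad\alpha(0)=0,
\end{equation}
for a real Brownian motion $B$. Given $\alpha(T)$, the count $N_I$ is obtained by rounding $\alpha(T)/2\pi$ up or down, without changing the mean. Thus, for integers $j$,
\begin{equation}\label{round}
\begin{gathered}
\E N_I=\frac{\lambda|I|}{2\pi},\qquad\E(j-N_I)_+=\E\Big(j-\frac{\alpha(T)}{2\pi}\Big)_+,\\
\Var N_I\le\frac14+\frac{\nu(I)}{2\pi^2}.
\end{gathered}
\end{equation}

\begin{proof}[Proof of Theorem \ref{monotone}]
Suppose first that $K=K'=\emptyset$, and that $\nu$ and $\nu'$ have smooth densities $w\le\tilde w$. We use a mean comparison of diffusions, an idea going back to Hajek \cite{Haj}. In the variable $t$, the generator of \eqref{alpha} is $\lambda\partial_x+a\partial_x^2$, where $a=w(t)\sin^2(x/2)$. Define $\tilde a$ and $\tilde\alpha$ in the same way from $\tilde w$.

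Let $h$ be smooth and convex, with bounded derivatives of every positive order. Put $P(t,x)=\E[h(\alpha(1))\mid\alpha(t)=x]$. This function is smooth in $x$, again with bounded derivatives of positive order. Differentiating the backward equation twice shows that $Y=P_{xx}$ solves
$$Y_t+aY_{xx}+(\lambda+2a_x)Y_x+a_{xx}Y=0,\qquad Y(1,\cdot)=h''\ge0 .$$
So $Y\ge0$ by the Feynman--Kac formula. It\^o's formula for $P(t,\tilde\alpha(t))$ gives
$$\E h(\tilde\alpha(1))-\E h(\alpha(1))=\E\int_0^1\big((\tilde a-a)Y\big)(t,\tilde\alpha(t))\,dt\ge0 .$$
By approximation and \eqref{round},
\begin{equation}\label{put}
\E(j-N_{K,\nu}(\lambda))_+\le\E(j-N_{K',\nu'}(\lambda))_+\qquad\text{for all integers }j .
\end{equation}

Next, if smooth densities satisfy $w_r\,dt\to(K,\nu)$, then $N_{\emptyset,w_rdt}(\lambda)\Rightarrow N_{K,\nu}(\lambda)$. To see this, use the array \eqref{realize}, with $r(n)$ increasing slowly through all large integers. By Proposition \ref{product} for each fixed $r$, we can arrange that its count with random boundary condition is asymptotically close in law to $N_{\emptyset,w_{r(n)}dt}(\lambda)$. By the same proposition, that count converges to $N_{K,\nu}(\lambda)$.

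For general ordered profiles, choose smooth nonnegative densities with $w_r\,dt\to(K,\nu)$ and $\hat w_r\,dt\to(K',\nu'-\nu)$. Then $(w_r+\hat w_r)\,dt\to(K',\nu')$. The functions in \eqref{put} are bounded on the nonnegative integers, so \eqref{put} passes to the limit.

Now take $K'=[0,1]$, for which the count is Poisson with mean $\lambda/2\pi$. Since $(j-N)_+=j-\min(N,j)$, letting $j\to\infty$ in \eqref{put} gives $\E N_{K,\nu}(\lambda)\ge\lambda/2\pi$. On the other hand $\E N_J\le\lambda|J|/2\pi$ by \eqref{L1}, and $|K|+\sum_J|J|=1$. Hence
\begin{equation}\label{meanJ}
\E N_J=\lambda|J|/2\pi,\qquad\E N_{K,\nu}(\lambda)=\lambda/2\pi .
\end{equation}
For integer-valued variables with equal means, \eqref{put} is equivalent to the convex order.
\end{proof}

\begin{proof}[Proof of Proposition \ref{order}]
By independence, $\Var N(\lambda)\ge\lambda|K|/2\pi$. For the upper bound, take finitely many disjoint open intervals, compactly contained in $(0,1)\setminus K$, of total length at least $1-|K|-\delta$. Let $K'$ be the complement of their union, and let $\nu'=\nu$ on them. By Theorem \ref{monotone}, \eqref{round} and Fatou's lemma,
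$$\Var N(\lambda)\le\Var N_{K',\nu'}(\lambda)\le\frac{\lambda(|K|+\delta)}{2\pi}+C_{\delta,\nu} .$$
This proves the first limit.

For the second, put $e_J=\E(N_J-1)_+$. We claim that
\begin{equation}\label{eJ}
e_J\le(\lambda|J|/2\pi)^2,\qquad e_J=o(\lambda^2)\quad\text{as }\lambda\downarrow0 .
\end{equation}
Once the solution of \eqref{alpha} reaches $2\pi$, it never falls below it. By optional stopping, for compact $I\subset J$,
\begin{equation}\label{second}
\E(N_I-1)_+=\frac{\E(\alpha(T)-2\pi)_+}{2\pi}=\frac\lambda{2\pi}\int_0^T\PP(\alpha(u)\ge2\pi)\,dt(u).
\end{equation}
The probability is at most $\lambda|J|/2\pi$ by Markov's inequality. With Fatou's lemma this gives the first part of \eqref{eJ}.

Fix a compact interval $I_0\subset J$ whose endpoints are not atoms, and let $I\supset I_0$. Let $\alpha_0$ solve \eqref{alpha} with the same $B$, starting from zero at the left end of $I_0$. While $t(u)\in I_0$, we have
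$$\alpha-\alpha_0\ge0,\qquad\E(\alpha-\alpha_0)\le\lambda|J\setminus I_0|,\qquad\E\alpha_0^2\le C_{I_0,\nu}\lambda^2 .$$
The last bound follows from Gronwall's inequality. Therefore
$$\PP(\alpha\ge2\pi)\le\PP(\alpha-\alpha_0\ge\pi)+\PP(\alpha_0\ge\pi)\le\lambda|J\setminus I_0|/\pi+C_{I_0,\nu}\lambda^2 .$$
Use this in \eqref{second} on $I_0$, and Markov's bound outside $I_0$. Letting $I\uparrow J$ gives
$$e_J\le C\lambda^2|J\setminus I_0|+C_{I_0,\nu}\lambda^3,$$
with an absolute constant $C$. Since $I_0$ is arbitrary, \eqref{eJ} follows.

Put $\mu=\lambda/2\pi$. By \eqref{eJ} and dominated convergence, $\sum_Je_J=o(\mu^2)$. By \eqref{meanJ}, $\PP(N_J=0)=1-\mu|J|+e_J$. Independence now gives
\begin{align*}
\PP(N(\lambda)=0)&=e^{-\mu|K|}\prod_J(1-\mu|J|+e_J)\\
&=1-\mu+\frac{\mu^2}2\Big(1-\sum_J|J|^2\Big)+o(\mu^2).
\end{align*}
Finally,
$$\PP(N(\lambda)\ge2)=\mu-1+\PP(N(\lambda)=0)-\E(N(\lambda)-2)_+ .$$
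The last term is $O(\mu^3)$, by comparison with the Poisson count in Theorem \ref{monotone}. This proves the second limit.
\end{proof}

\end{document}
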